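\documentclass[10pt,oneside,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{A short convergence proof for an inertial viscosity fixed point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Altiparmak and Karahan proposed an inertial viscosity algorithm for image
restoration and stated that it converges strongly for every family of
nonexpansive mappings with the NST-condition (I). Their statement does not
restrict the relaxation parameters $\beta_n\in(0,1)$, and in that form it is
false. Their argument needs $\liminf\beta_n(1-\beta_n)>0$. We give a one-page
proof under the weaker assumption $\gamma_n/\beta_n\to0$, where $\gamma_n$ is
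the viscosity parameter, and show that convergence can fail whenever
$\beta_n=O(\gamma_n)$. The proof has no case distinction and uses no auxiliary
lemma on real sequences. For forward-backward operators it needs no assumption
on $\beta_n$, so it also yields their convergence theorems for monotone
inclusions, convex minimization, variational inequalities and equilibrium
problems in full.
\end{abstract}

\maketitle

\section{Introduction}

In image restoration one observes a blurred and noisy copy $v=Mx+b$ of an
image $x$. A common estimate of $x$ is a minimizer of
\begin{equation}\label{lasso}
\tfrac12\|Mx-v\|_2^2+\tau\|x\|_1,\qquad \tau>0.
\end{equation}
This is a sum $h+g$ of a smooth and a nonsmooth convex function, and its
minimizers are the fixed points of
$T_n=(I+\lambda_n\partial g)^{-1}(I-\lambda_n\nabla h)$. The iteration
$x_{n+1}=T_nx_n$ is the forward-backward method of Lions and Mercier \cite{LM}.
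Lorenz and Pock \cite{LP} studied the inertial version
\[
x_{n+1}=T_n\bigl(x_n+\theta_n(x_n-x_{n-1})\bigr).
\]
To obtain convergence in norm in infinite dimensions, one can add an anchor, as
Halpern \cite{Hal} did, or a contraction $f$, as in Moudafi's viscosity method
\cite{Mou}:
\[
x_{n+1}=(1-\gamma_n)T_nx_n+\gamma_nf(x_n).
\]
Following Puangpee and Suantai \cite{PS} and others, Altiparmak and Karahan
\cite{AK} combined the two devices. Their algorithm is
\begin{equation}\label{alg}
\left\{
\begin{array}{l}
z_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=(1-\beta_n)z_n+\beta_nT_nz_n,\\
\omega_n=T_n\bigl((1-\alpha_n)T_nx_n+\alpha_nT_ny_n\bigr),\\
x_{n+1}=(1-\gamma_n)T_n\omega_n+\gamma_nf(\omega_n).
\end{array}\right.
\end{equation}
Here $\alpha_n,\beta_n,\gamma_n\in(0,1)$, and for given $\theta\ge0$ and
$\eta_n>0$,
\begin{equation}\label{theta}
\theta_n=\begin{cases}
\min\{\theta,\ \eta_n\gamma_n/\|x_n-x_{n-1}\|\}&\text{if }x_n\ne x_{n-1},\\
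\theta&\text{otherwise.}
\end{cases}
\end{equation}

Their main result \cite[Theorem 3.1]{AK} is Theorem \ref{main} below without
its condition (4). \emph{That statement is false}, as Example \ref{ex} shows.
The proof in \cite{AK} passes from $\beta_n(1-\beta_n)\|z_n-T_nz_n\|^2\to0$ to
$\|z_n-T_nz_n\|\to0$, and so tacitly assumes $\liminf\beta_n(1-\beta_n)>0$.
Our condition (4), $\gamma_n/\beta_n\to0$, is strictly weaker: it permits both
$\beta_n\to1$ and $\beta_n\to0$. Whenever $\gamma_n/\beta_n$ has a limit in
$[0,\infty]$, it is exactly the condition under which the statement is true.

The usual proof of such a theorem, followed in \cite{AK}, has two cases. If the
distance to the expected limit is eventually monotone, one applies Xu's lemma
\cite{Xu}. Otherwise one repeats the estimates along the indices given by
Maing\'e's lemma \cite{Mai}. Saejung and Yotkaew \cite{SY} and He and Yang
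\cite{HY} moved the two cases into lemmas on real sequences. Aoyama and Toyoda
\cite{AT} treated strongly nonexpansive sequences with the NST-condition (I) by
means of Maing\'e's indices, Xu's lemma and a comparison of viscosity and
Halpern iterates. The two cases also appear in the recent work of Sulaver
\cite[Theorem 4.3]{Sul}.

In this paper we use one direct claim instead: for large $n$, the outward push
of the viscosity term is at most the loss of norm in the same step, up to
$o(\gamma_n)$. Indeed, a step with a small loss ends near an approximate fixed
point, and there the viscosity term has almost no outward component. We also
avoid estimating the lines of \eqref{alg} one by one. All intermediate points
lie in one invariant ball, and a single inequality forces them together.

The idea of comparing the loss with the step size is not ours. The closest
argument we know keeps the loss, divided by the step size, inside Xu's
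recursion. It shows that the resulting upper limit is finite, passes to a
subsequence attaining it, and then applies Xu's lemma. We recall it from Yao,
Liou and Postolache \cite{YLP}, a source we have not rechecked. Here those steps
are replaced by one contradiction and a product of the factors
$1-(1-k)\gamma_n$; the product estimate is the elementary core of Xu's lemma.
We claim no priority for ratio conditions as such. For relaxed control
conditions in one-step schemes see \cite{HMMA,YW}, and for failures caused by a
vanishing relaxation parameter see \cite{Wang} and \cite[Proposition 4.7]{Sul}.

Section 2 fixes the notation and proves the only lemma we need. Section 3
contains the convergence proof and the counterexample. Section 4 treats the
applications considered in \cite{AK}.

\section{Preliminaries}

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is \emph{nonexpansive} if
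it is $1$-Lipschitz, and a \emph{$k$-contraction} if it is $k$-Lipschitz with
$0\le k<1$. The fixed point set $F(T)$ of a nonexpansive mapping is closed and
convex. The metric projection $P_C$ onto a nonempty closed convex set $C$ is
nonexpansive and satisfies
\begin{equation}\label{proj}
\langle x-P_Cx,\ q-P_Cx\rangle\le0\qquad(x\in H,\ q\in C).
\end{equation}
Thus, if $F(T)\neq\emptyset$ and $f$ is a contraction, Banach's principle gives
a unique point $x^*=P_{F(T)}f(x^*)$. We also use the weak sequential
compactness of closed balls and the identity
\begin{equation}\label{id}
\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2.
\end{equation}
These textbook facts can be found in \cite{BC}.

Let $T_n$ and $T$ be nonexpansive mappings of $H$ into itself. As in
\cite{NST,AK}, the family $\{T_n\}$ satisfies the \emph{NST-condition (I) with
$T$} if $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$ and, for every bounded
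sequence $\{v_n\}$,
\[
v_n-T_nv_n\to0\quad\Longrightarrow\quad v_n-Tv_n\to0.
\]
The following lemma is known. Its proof combines a padding device (see
\cite[Lemma 2.11]{AT}) with the classical demiclosedness argument \cite{Op}.

\begin{lemma}\label{lem}
Let $\{T_n\}$ satisfy the NST-condition (I) with $T$, and let
$J\subset\mathbb N$ be infinite. If $\{v_n\}_{n\in J}$ is bounded and
$v_n-T_nv_n\to0$ along $J$, then every weak cluster point $q$ of
$\{v_n\}_{n\in J}$ lies in $F(T)$.
\end{lemma}

\begin{proof}
For $n\notin J$ let $v_n$ be one chosen point of $F(T)$. The NST-condition
gives $v_n-Tv_n\to0$, so $\|v_n-Tq\|\le\|v_n-q\|+o(1)$. Squaring, we get
\[
\|q-Tq\|^2+2\langle v_n-q,\,q-Tq\rangle=\|v_n-Tq\|^2-\|v_n-q\|^2\le o(1).
\]
Along a subsequence with $v_n\rightharpoonup q$, this gives $q=Tq$.
\end{proof}

\section{Main Results}

We first prove the convergence theorem, and then examine its condition (4).

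\begin{theorem}\label{main}
Let $\{T_n\}$ be a family of nonexpansive mappings of $H$ into itself that
satisfies the NST-condition (I) with a nonexpansive mapping $T$, and let
$f:H\to H$ be a $k$-contraction. Let $x_0,x_1\in H$, and let $\{x_n\}$ be
generated by \eqref{alg} and \eqref{theta}. Suppose that
\begin{enumerate}
\item[(1)] $0<a\le\alpha_n<a'<1$ for some constants $a$ and $a'$,
\item[(2)] $\eta_n\to0$,
\item[(3)] $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$,
\item[(4)] $\gamma_n/\beta_n\to0$.
\end{enumerate}
Then $\{x_n\}$ converges strongly to the point $x^*=P_{F(T)}f(x^*)$.
\end{theorem}

\begin{proof}
The algorithm and the hypotheses are unchanged by moving the origin, so assume
$x^*=0$. Put
\[
u=f(0),\quad \delta_n=(1-k)\gamma_n,\quad r_n=\|x_n\|+\eta_n\gamma_n,\quad
v_n=(1-\alpha_n)T_nx_n+\alpha_nT_ny_n .
\]
Then $T_n0=0$ and $\omega_n=T_nv_n$. By \eqref{proj},
$\langle u,q\rangle\le0$ for all $q\in F(T)$.

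\emph{First, the basic inequality.} By \eqref{theta},
$\|z_n-x_n\|\le\eta_n\gamma_n$. The closed ball of radius $r_n$ about $0$ is
convex and $T_n$-invariant, and it contains $x_n$ and $z_n$. Hence it contains
$y_n$, $v_n$ and $\omega_n$. In particular the loss
$D_n=r_n^2-\|\omega_n\|^2$ is nonnegative. The last line of \eqref{alg} gives
\begin{equation}\label{basic}
\|x_{n+1}-\gamma_nu\|
=\bigl\|(1-\gamma_n)T_n\omega_n+\gamma_n(f(\omega_n)-f(0))\bigr\|
\le(1-\delta_n)\|\omega_n\|.
\end{equation}
Thus $\|x_{n+1}\|\le(1-\delta_n)\|x_n\|+\delta_nK$ with
$K=(\|u\|+\sup_j\eta_j)/(1-k)$. By induction $\|x_n\|\le\max\{\|x_1\|,K\}$, so
all the sequences above are bounded. Squaring \eqref{basic} yields
\begin{equation}\label{square}
\|x_{n+1}\|^2\le(1-\delta_n)(r_n^2-D_n)+2\gamma_n\langle u,x_{n+1}\rangle.
\end{equation}

\emph{Next, fix $\varepsilon>0$. We claim that for all large $n$,}
\begin{equation}\label{claim}
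2\gamma_n\langle u,x_{n+1}\rangle\le(1-\delta_n)D_n+\varepsilon\delta_n .
\end{equation}
Suppose that \eqref{claim} fails for all $n$ in an infinite set $J$. Both terms
on its right side are nonnegative, and its left side is $O(\gamma_n)$. So along
$J$,
\begin{equation}\label{two}
\langle u,x_{n+1}\rangle>(1-k)\varepsilon/2
\qquad\text{and}\qquad D_n=O(\gamma_n).
\end{equation}
Apply \eqref{id} to $v_n$ and then to $y_n$. Since $\|\omega_n\|\le\|v_n\|$ and
$y_n-T_nz_n=(1-\beta_n)(z_n-T_nz_n)$, we obtain
\begin{align}
D_n&\ge\alpha_n(1-\alpha_n)\|T_nx_n-T_ny_n\|^2+\alpha_n(r_n^2-\|y_n\|^2)\notag\\
&\ge\alpha_n(1-\alpha_n)\|T_nx_n-T_ny_n\|^2
+\alpha_n\beta_n\|y_n-T_nz_n\|^2.\label{loss}
\end{align}
Write $p_n\approx q_n$ if $p_n-q_n\to0$ along $J$. Applying $T_n$ to both sides
preserves this relation, and $z_n\approx x_n$. By \eqref{two}, \eqref{loss} and
conditions (1), (3) and (4),
\[
y_n\approx T_nz_n\approx T_nx_n\approx T_ny_n .
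\]
As $v_n$ is a convex combination of the last two points,
$v_n\approx T_ny_n\approx y_n$, and therefore
\begin{equation}\label{afp}
T_nv_n\approx v_n .
\end{equation}
Since $\gamma_n\to0$, it follows that
$x_{n+1}\approx T_n\omega_n=T_n(T_nv_n)\approx v_n$. By Lemma \ref{lem}, a
subsequence of $\{x_{n+1}\}_{n\in J}$ converges weakly to some $q\in F(T)$. Now
\eqref{two} gives $\langle u,q\rangle>0$. This contradiction proves
\eqref{claim}.

\emph{Finally,} $r_n^2=\|x_n\|^2+o(\delta_n)$ by (2). So \eqref{square} and
\eqref{claim} give an $N$ such that
\[
\|x_{n+1}\|^2-2\varepsilon\le(1-\delta_n)\bigl(\|x_n\|^2-2\varepsilon\bigr)
\qquad(n\ge N).
\]
By (3), $\prod_{n\ge N}(1-\delta_n)=0$. Hence
$\limsup\|x_n\|^2\le2\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

For the mappings that occur in the applications, $\beta_n$ may be arbitrary.

\begin{theorem}\label{avg}
Theorem \ref{main} holds without conditions (1) and (4) if there is $\kappa>0$
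such that
\begin{equation}\label{sqne}
\|T_nx-p\|^2\le\|x-p\|^2-\kappa\|x-T_nx\|^2
\qquad(n\ge1,\ x\in H,\ p\in F(T)).
\end{equation}
\end{theorem}

\begin{proof}
Conditions (1) and (4) were used only to derive \eqref{afp} from \eqref{two}.
Now \eqref{afp} follows from
$\kappa\|v_n-T_nv_n\|^2\le\|v_n\|^2-\|\omega_n\|^2\le D_n=O(\gamma_n)$.
\end{proof}

For general nonexpansive mappings, condition (4) cannot be omitted.

\begin{example}\label{ex}
Regard $H=\mathbb C$ as the Euclidean plane. Let $\zeta=e^{2\pi i/3}$,
$T_nx=Tx=\zeta x$ and $f\equiv1$. The NST-condition (I) holds trivially,
$F(T)=\{0\}$ and $x^*=0$. Take any initial points and any parameters that
satisfy (1)--(3) and $\beta_n=O(\gamma_n)$. We show that $x_n\not\to0$.

Since $\zeta^3=1$, we have $T\omega_n=x_n+\alpha_n(y_n-x_n)$, and so
\begin{equation}\label{rot}
x_{n+1}-x_n=\gamma_n(1-x_n)+(1-\gamma_n)\alpha_n(y_n-x_n).
\end{equation}
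If $x_n\to0$, then $z_n\to0$ and
$|y_n-x_n|\le\eta_n\gamma_n+2\beta_n|z_n|=o(\gamma_n)$. Then \eqref{rot} gives
$x_{n+1}-x_n=\gamma_n(1+o(1))$. Summing, we find
$\operatorname{Re}x_n\to\infty$, a contradiction.

For a concrete instance, take $\alpha_n=\frac12$, $\beta_n=\frac1{n+1}$,
$\gamma_n=\frac1{n+2}$ and $x_0=x_1=2/(3-\zeta)$. If $x_n=x_{n-1}$, then
$y_n-x_n=\beta_n(\zeta-1)x_n$, and \eqref{rot} reads
$x_{n+1}-x_n=\gamma_n\bigl(1-\frac{3-\zeta}2x_n\bigr)$. By induction, the
sequence stays forever at $2/(3-\zeta)\notin F(T)$.
\end{example}

Thus (4) cannot be relaxed to $\gamma_n\le c\beta_n$, however small $c>0$ is.
If $\gamma_n/\beta_n$ has a limit in $[0,\infty]$, then the statement of
\cite[Theorem 3.1]{AK} holds for all admissible spaces and mappings if and only
if that limit is $0$. We do not claim that (4) is necessary when the ratio
oscillates.

\section{Applications}

We now recover Theorems 4.1, 4.3, 4.4 and 4.7 of \cite{AK}, with no added
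condition on $\beta_n$. The facts about resolvents and subdifferentials used
below are in \cite{BC}. Throughout, $f$ is a contraction on $H$, and $C$ is a
nonempty closed convex subset of $H$.

\subsection{Application to monotone inclusion problems}

Let $A:H\to H$ be $\nu$-inverse strongly monotone, that is, $\nu>0$ and
$\langle Ax-Ax',x-x'\rangle\ge\nu\|Ax-Ax'\|^2$ for all $x,x'$. Let
$B:H\to2^H$ be maximal monotone. For $\mu>0$ the resolvent
$J_\mu^B=(I+\mu B)^{-1}$ is a nonexpansive mapping defined on all of $H$. Put
$S_\mu=J_\mu^B(I-\mu A)$.

\begin{theorem}\label{incl}
Suppose that $\Omega=(A+B)^{-1}(0)\ne\emptyset$, that
$\lambda_n,\lambda\in(0,2\nu)$ with $\lambda_n\to\lambda$, and that conditions
(2) and (3) hold. Then the sequence generated by \eqref{alg} and \eqref{theta}
with $T_n=S_{\lambda_n}$ converges strongly to $x^*=P_\Omega f(x^*)$.
\end{theorem}

\begin{proof}
We check the hypotheses of Theorem \ref{avg} with $T=S_\lambda$ by the standard
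computations. By definition,
\begin{equation}\label{res}
w=S_\mu x\iff (x-w)/\mu-Ax\in Bw .
\end{equation}
Hence $F(S_\mu)=\Omega$. Let $w=S_\mu x$, $w'=S_\mu x'$, $d=(x-w)-(x'-w')$ and
$e=Ax-Ax'$. The monotonicity of $B$ gives
\[
\langle d,w-w'\rangle\ge\mu\langle e,x-x'-d\rangle
\ge\mu\bigl(\nu\|e\|^2-\|e\|\|d\|\bigr)\ge-\frac{\mu}{4\nu}\|d\|^2 .
\]
Expanding $\|x-x'\|^2=\|w-w'+d\|^2$, we get
\[
\|w-w'\|^2\le\|x-x'\|^2-\Bigl(1-\frac\mu{2\nu}\Bigr)\|d\|^2 .
\]
So $T_n$ and $T$ are nonexpansive, and \eqref{sqne} holds with
$\kappa=\inf_n\bigl(1-\frac{\lambda_n}{2\nu}\bigr)>0$.

If $w=T_nx$, then \eqref{res} gives
$w=J_\lambda^B\bigl(w+\frac{\lambda}{\lambda_n}(x-w)-\lambda Ax\bigr)$.
Comparing this with $Tx=J^B_\lambda(x-\lambda Ax)$, we obtain
$\|T_nx-Tx\|\le|1-\lambda/\lambda_n|\,\|x-T_nx\|$. This implies the
NST-condition (I).
\end{proof}

In the remaining subsections, the parameters are as in Theorem \ref{incl}, and
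the problem in question is assumed to have a solution.

\subsection{Application to convex minimization problems}

Let $h:H\to\mathbb R$ be convex and differentiable, with $\nabla h$
$\nu$-inverse strongly monotone. Let $g$ be proper, convex and lower
semicontinuous. Then $\partial g$ is maximal monotone, and the zeros of
$\nabla h+\partial g$ are the minimizers of $h+g$. Theorem \ref{incl} with
$A=\nabla h$ and $B=\partial g$ gives strong convergence to a minimizer.

\subsection{Application to variational inequality problems}

Let $B$ be the subdifferential of the indicator function of $C$. Then
$T_n=P_C(I-\lambda_nA)$, and $\Omega$ consists of the points $x\in C$ with
$\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Theorem \ref{incl} gives strong
convergence to such a point.

\subsection{Application to generalized equilibrium problems}

Let $G:C\times C\to\mathbb R$ satisfy $G(x,x)=0$, $G(x,y)+G(y,x)\le0$ and
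$\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$ for all $x,y,z\in C$, and let
each $G(x,\cdot)$ be convex and lower semicontinuous. Define
\[
Bx=\{z\in H:\ G(x,y)\ge\langle y-x,z\rangle\text{ for all }y\in C\}
\qquad(x\in C),
\]
and $Bx=\emptyset$ for $x\notin C$. This operator is maximal monotone
\cite{TTT}. By definition, $\Omega$ consists of the points $x\in C$ with
$G(x,y)+\langle Ax,y-x\rangle\ge0$ for all $y\in C$. Theorem \ref{incl} gives
strong convergence to such a point.

\subsection{Application to image restoration problems}

The function \eqref{lasso} is continuous and coercive, so it has a minimizer.
For $M\neq0$, the gradient $M^{\mathsf T}(Mx-v)$ of its smooth part is
$1/L$-inverse strongly monotone, where $L=\|M\|^2$. The restoration experiments
in \cite{AK} use
\[
\alpha_n=\tfrac12,\qquad \beta_n=\gamma_n=\tfrac1n,\qquad
\eta_n=\tfrac{10^{20}}{n},\qquad
\lambda_n=\tfrac{n}{L(n+1)}\ \text{ or }\ \lambda_n=\tfrac1L .
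\]
The argument of \cite{AK} does not cover this choice, because $\beta_n\to0$,
and by Example \ref{ex} the choice fails for general nonexpansive mappings.
Theorem \ref{incl}, applied from $n=2$ on, shows that for \eqref{lasso} the
iterates nevertheless converge to a minimizer.

\end{document}
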